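\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\reg}{\mathcal J}
\newcommand{\fid}{\mathcal H}
\newcommand{\ud}{u^\dagger}
\newcommand{\pd}{p^\dagger}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Done}{D_{\reg}^{\pd}}
\newcommand{\Dsymm}{D_{\reg}^{\mathrm{symm}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A short proof of the Bregman distance estimates for variational regularisation with imperfect forward operators}
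\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimates of Bungert, Burger, Korolev and Sch\"onlieb for convex variational regularisation with a general fidelity and a forward operator known up to an order interval. As in their work, both estimates assume a source condition, and the symmetric one also assumes a strictly feasible constraint in an AM-space with unit. We obtain the two from a single inequality, using no theorem beyond Hahn--Banach separation. The term due to the operator error is explicit. It is of the order of that error if the regulariser has bounded sublevel sets and the ratio of noise level to regularisation parameter stays bounded. An example shows that the condition on this ratio cannot be omitted.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the linear inverse problem
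\begin{equation}\label{eq:ip}
Au=\bar f
\end{equation}
when neither the data nor the operator is known exactly. In place of $\bar f$ one has a measurement $f$, whose error is quantified by a fidelity function $\fid$. In place of $A$ one has a lower bound $A^l$ and an upper bound $A^u$. Bungert, Burger, Korolev and Sch\"onlieb~\cite{BBKS} proposed to approximate a solution of~\eqref{eq:ip} by solving
\begin{equation}\label{eq:primal}
\min_{u\in\X,\ v\in\Y}\ \frac1\alpha\fid(v\mid f)+\reg(u)\quad\text{s.t.}\quad A^lu\leq v\leq A^uu,
\end{equation}
where $\reg$ is a regulariser and $\alpha>0$. Their main result bounds the error in a one-sided and in a symmetric Bregman distance~\cite[Thms.~3.5 and~3.6]{BBKS}. Their a-priori rates for $\varphi$-divergences, Wasserstein distances and norms are all read off from this bound.

For exact operators, Bregman distance estimates under a source condition go back to Burger and Osher~\cite{BO}. Symmetric distances appear in~\cite{BRH}, and general fidelities in~\cite{BB}. More recent treatments work with the primal-dual optimality conditions~\cite{MR} or with a decomposition of the duality gap~\cite{AD}. Order intervals were introduced as a model of operator error in~\cite{KY}. The corresponding residual method was analysed in~\cite{BKR} by means of Robinson's regularity condition and complementarity.

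The only proof we know of the estimates for~\eqref{eq:primal} is that of~\cite{BBKS}, where the symmetric case follows the route of~\cite{BKR}. It verifies Robinson's condition, imports a duality theorem and a multiplier theorem from~\cite{BS}, and derives complementarity and subgradient inclusions for both $\reg$ and $\fid$. These enter a computation with three Fenchel--Young relations, carried out separately from the one-sided case. A weak-* convergence theorem then supplies the constant.

\paragraph{Setup.}
The following is assumed throughout. The spaces $\X$ and $\Y$ are Banach lattices, and $A,A^l,A^u\colon\X\to\Y$ are bounded linear operators with
\begin{equation}\label{eq:bounds}
A^lw\leq Aw\leq A^uw\quad\text{for all }w\geq0,\qquad \norm{A^u-A^l}\leq\eta .
\end{equation}
The functionals $\reg\colon\X\to[0,\infty]$ and $\fid(\cdot\mid f)\colon\Y\to[0,\infty]$ are convex. We fix $\ud\in\X$ and $\delta\geq 0$ with
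\begin{equation}\label{eq:exact}
\ud\geq0,\qquad A\ud=\bar f,\qquad \reg(\ud)<\infty,\qquad \fid(\bar f\mid f)\leq\delta .
\end{equation}
This includes the setting of~\cite{BBKS}. Our estimates hold for every solution of~\eqref{eq:primal}, so the weak-* continuity and semicontinuity assumptions made there to ensure existence are not needed.

\paragraph{Main contribution.}
We prove both estimates by one argument. Let $(u,v)$ solve~\eqref{eq:primal}, and let $\pd$ be the subgradient at $\ud$ given by the source condition. The one-sided and the symmetric distance arise by subtracting $\ip{\pd,u-\ud}$ from, respectively, the first and the second term of
\begin{equation}\label{eq:chain}
\reg(u)-\reg(\ud)\ \leq\ \ip{p,u-\ud}\ \leq\ \frac1\alpha\big[\fid(\bar f\mid f)-\fid(v\mid f)\big].
\end{equation}
It therefore suffices to estimate the third term minus $\ip{\pd,u-\ud}$, and this involves no dual solution. The inequality between the outer terms is just minimality. The subgradient $p\in\partial\reg(u)$ comes from a dual solution, which exists under strict feasibility (Assumption~\ref{ass:slater}). The second inequality follows by evaluating the Lagrangian at the \emph{mixed point} $(u,\bar f)$, which pairs the reconstruction with the exact data. This one substitution replaces complementarity, the inclusion for $\partial\fid$, and two of the three Fenchel--Young relations.

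Two ingredients are classical. The comparison with $(\ud,\bar f)$ is the argument of~\cite{BO}, also used in~\cite{BBKS}, so our one-sided proof is a condensed form of theirs. The separation argument for the multiplier is the standard one~\cite[Sec.~8.3]{Lue}, and we give it in full. The simplification lies in reducing both theorems to~\eqref{eq:chain} and in the way~\eqref{eq:chain} is obtained.

One point in the original statements needs care. They contain a term $C\eta$ with $C$ unspecified. The proofs take $C$ proportional to a bound on $\norm u$, and~\cite[Thm.~3.2]{BBKS} provides that bound when $\delta/\alpha\to0$. We prove the estimates with the explicit term for every $\alpha>0$. If $\reg$ has bounded sublevel sets, as it does in~\cite{BBKS}, we get a uniform $C$ whenever $\delta/\alpha$ is bounded. With no condition on $\delta/\alpha$, a uniform $C$ need not exist (Example~\ref{ex:sharp}).

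\paragraph{Structure of the paper.}
Section~\ref{sec:pd} constructs the multiplier and Section~\ref{sec:conv} proves the estimates. Section~\ref{sec:disc} records what the same lines give for the discrepancy principle. The appendix lists the lattice facts that we use.

\section{Primal and Dual Problems}\label{sec:pd}

\subsection{Primal problem}
We abbreviate
\[
h(z):=\tfrac1\alpha\fid(z\mid f),\quad F(w,z):=\reg(w)+h(z),\quad Bw:=(A^lw,-A^uw),\quad Ez:=(z,-z).
\]
Then~\eqref{eq:primal} is the minimisation of $F(w,z)$ subject to $Bw\leq Ez$. From now on, $(u,v)$ denotes any solution. By~\eqref{eq:bounds} and~\eqref{eq:exact}, the pair $(\ud,\bar f)$ is feasible and has finite cost. Hence $\reg(u)$ and $h(v)$ are finite, and
\begin{equation}\label{eq:min}
\reg(u)-\reg(\ud)\leq h(\bar f)-h(v).
\end{equation}

\subsection{Existence of a dual solution and strong duality}
The dual problem of~\cite{BBKS} is to maximise
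\[
d(\mu):=\inf_{w,z}\big[F(w,z)+\ip{\mu,Bw-Ez}\big]=-\reg^*(-B^*\mu)-\tfrac1\alpha\fid^*(\alpha E^*\mu\mid f)
\]
over $\mu\in\Y^*\times\Y^*$, $\mu\geq0$. The second expression is the first one rewritten with the definition of the convex conjugate. The next hypothesis is that of~\cite[Thm.~2.6]{BBKS}. Only the symmetric estimates use it.

\begin{assumption}[Strict feasibility]\label{ass:slater}
$\Y$ is an AM-space with unit $\one$, and there are $\eps>0$ and $(u_0,v_0)$ with $F(u_0,v_0)<\infty$ and $A^lu_0+\eps\one\leq v_0\leq A^uu_0-\eps\one$.
\end{assumption}

We use the Hahn--Banach theorem in the following form~\cite[Sec.~5.12]{Lue}. If a convex subset $S$ of a normed space has interior points and $x$ is not one of them, then some non-zero continuous linear functional $\ell$ satisfies $\ell\geq\ell(x)$ on $S$.

\begin{lemma}\label{lem:mult}
Under Assumption~\ref{ass:slater} the dual problem has a solution, and every dual solution $\mu$ satisfies
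\begin{equation}\label{eq:lag}
\reg(u)+h(v)\leq\reg(w)+h(z)+\ip{\mu,Bw-Ez}\qquad\text{for all }w\in\X,\ z\in\Y.
\end{equation}
\end{lemma}

\begin{proof}
Put $m:=F(u,v)$ and consider the convex set
\[
S:=\{(y,t)\in\Y^2\times\R:\ Bw-Ez\leq y\text{ and }F(w,z)\leq t\text{ for some }(w,z)\}.
\]
By Assumption~\ref{ass:slater}, $S$ contains $\{\norm y\leq\eps\}\times[F(u_0,v_0),\infty)$. It contains no $(0,t)$ with $t<m$, so $(0,m)$ is not an interior point. Hence there is $(\nu,\lambda)\neq0$ with $\ip{\nu,y}+\lambda t\geq\lambda m$ on $S$. Increasing $y$ or $t$ preserves membership of $S$, so $\nu\geq0$ and $\lambda\geq0$. If $\lambda=0$, then $\nu$ is non-negative on a ball about $0$ and vanishes too. We may therefore take $\lambda=1$, and the points $(Bw-Ez,F(w,z))\in S$ give $d(\nu)\geq m$. Testing the infimum with $(u,v)$ gives $d(\mu)\leq m$ for every $\mu\geq0$. So $\nu$ is a dual solution, and every dual solution has $d(\mu)=m$, which gives~\eqref{eq:lag}.
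\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Convergence rates}

\begin{definition}
For $\pd\in\partial\reg(\ud)$ and $p\in\partial\reg(u)$, the one-sided and the symmetric Bregman distance are
\[
\Done(u,\ud):=\reg(u)-\reg(\ud)-\ip{\pd,u-\ud},\qquad \Dsymm(u,\ud):=\ip{p-\pd,u-\ud}.
\]
\end{definition}

\begin{assumption}[Source condition]\label{ass:sc}
There is $q\in\Y^*$ with $\pd:=-A^*q\in\partial\reg(\ud)$.
\end{assumption}

In~\cite{BBKS} this is written as $-(EA)^*\mu^\dagger\in\partial\reg(\ud)$ with $\mu^\dagger\geq0$, so our $q$ is their $E^*\mu^\dagger$. Both distances will be bounded by
\begin{equation}\label{eq:R}
R:=\frac\delta\alpha+\frac1\alpha\big[\fid^*(\alpha q\mid f)-\ip{\alpha q,\bar f}\big]+\eta\norm q\norm u .
\end{equation}

\begin{lemma}\label{lem:common}
Under Assumption~\ref{ass:sc}, we have $\ h(\bar f)-h(v)-\ip{\pd,u-\ud}\leq R$.
\end{lemma}

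\begin{proof}
Feasibility gives $v-Au\leq(A^u-A)u$ and $Au-v\leq(A-A^l)u$. Both operators on the right lie between $0$ and $A^u-A^l$, so $|Au-v|\leq(A^u-A^l)|u|$. Hence $\norm{Au-v}\leq\eta\norm u$, and
\begin{equation}\label{eq:source}
-\ip{\pd,u-\ud}=\ip{q,Au-\bar f}\leq\ip{q,v-\bar f}+\eta\norm q\norm u .
\end{equation}
Add $h(\bar f)-h(v)$, and use $h(\bar f)\leq\delta/\alpha$ and $\ip{q,v}-h(v)\leq\frac1\alpha\fid^*(\alpha q\mid f)$.
\end{proof}

\begin{theorem}[One-sided distance]\label{thm:one}
Under Assumption~\ref{ass:sc}, every solution $(u,v)$ of~\eqref{eq:primal} satisfies $\Done(u,\ud)\leq R$.
\end{theorem}

\begin{proof}
Combine~\eqref{eq:min} with Lemma~\ref{lem:common}.
\end{proof}

\begin{theorem}[Symmetric distance]\label{thm:symm}
Under Assumptions~\ref{ass:slater} and~\ref{ass:sc}, let $(u,v)$ be any solution of~\eqref{eq:primal} and $\mu$ any dual solution. Then $p:=-B^*\mu\in\partial\reg(u)$ and $\Dsymm(u,\ud)\leq R$.
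\end{theorem}

\begin{proof}
Evaluate~\eqref{eq:lag} at $(w,v)$ and use $Bu\leq Ev$. This gives
\[
\reg(u)\leq\reg(w)+\ip{\mu,Bw-Bu}=\reg(w)-\ip{p,w-u}
\]
for all $w$, so $p\in\partial\reg(u)$. Next evaluate~\eqref{eq:lag} at $(u,\bar f)$ and use $B\ud\leq E\bar f$. This gives
\begin{equation}\label{eq:mixed}
h(v)\leq h(\bar f)+\ip{\mu,Bu-B\ud}=h(\bar f)-\ip{p,u-\ud}.
\end{equation}
Combine~\eqref{eq:mixed} with Lemma~\ref{lem:common}.
\end{proof}

\subsection{The constant in front of the operator error}

To state the result for sequences as in~\cite{BBKS}, we bound the factor $\norm u$ in~\eqref{eq:R}. There $\X$ is a dual space and the sublevel sets of $\reg$ are weakly-* sequentially compact. Since weakly-* convergent sequences are bounded, so are these sets.

\begin{corollary}\label{cor:seq}
Let Assumption~\ref{ass:sc} hold and let $\reg$ have bounded sublevel sets. Let $A_n^l$, $A_n^u$, $\eta_n$, $f_n$, $\delta_n$ satisfy the hypotheses of the setup for each $n$, and let $(u_n,v_n)$ solve the corresponding problem~\eqref{eq:primal} with parameter $\alpha_n>0$. Then
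\begin{equation}\label{eq:seq}
\Done(u_n,\ud)\leq\frac{\delta_n}{\alpha_n}+\frac1{\alpha_n}\big[\fid^*(\alpha_nq\mid f_n)-\ip{\alpha_nq,\bar f}\big]+K\norm q\Big(1+\frac{\delta_n}{\alpha_n}\Big)\eta_n,
\end{equation}
where $K$ depends only on $\reg$ and $\ud$. In particular, if $\delta_n/\alpha_n$ is bounded, the last term is at most $C\eta_n$ with $C$ independent of $n$. If the $n$-th problem satisfies Assumption~\ref{ass:slater}, the same bound holds for $\Dsymm(u_n,\ud)$ with $p_n=-B_n^*\mu_n$, for any dual solution $\mu_n$.
\end{corollary}

\begin{proof}
Let $K$ be the supremum of the norm on $\{\reg\leq\reg(\ud)+1\}$, and put $t:=\delta_n/\alpha_n$. By~\eqref{eq:min}, $\reg(u_n)\leq\reg(\ud)+t$. By convexity, $(u_n+t\ud)/(1+t)$ then lies in this sublevel set, as does $\ud$. Hence $\norm{u_n}\leq K(1+t)+Kt\leq 2K(1+t)$. Rename $2K$ as $K$ and apply Theorems~\ref{thm:one} and~\ref{thm:symm}.
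\end{proof}

For bounded $\delta_n/\alpha_n$ these are the estimates of~\cite[Thms.~3.5 and~3.6]{BBKS}. The bracket in~\eqref{eq:seq} is the one evaluated for particular fidelities in~\cite[Sec.~3.3]{BBKS}, and we do not repeat those evaluations. The following example, which is not part of the proof, shows that the bound $R$ is attained and that a condition on $\delta_n/\alpha_n$ is needed for a uniform $C$.

\begin{example}\label{ex:sharp}
Let $\X=\Y=\R^2$ with the maximum norm, $\reg(w)=|w_1|+|w_2|$ and $\fid(z\mid f)=|z_1-f_1|+|z_2-f_2|$. For $0<\eta\leq\delta\leq\frac12$ put
\[
Aw=A^lw=(w_1,0),\quad A^uw=Aw+\eta w_2\one,\quad \ud=\bar f=(1,0),\quad f=(1,\delta),\quad \alpha=\frac\eta{1-\eta}\leq1 .
\]
Assumption~\ref{ass:slater} holds with $u_0=(0,1)$, $v_0=\frac\eta2\one$ and $\eps=\frac\eta2$. Assumption~\ref{ass:sc} holds with $q=(-1,0)$ and $\pd=(1,0)$. Every feasible $(w,z)$ satisfies
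\[
\reg(w)\geq(w_1+\eta w_2)+(1-\eta)w_2\geq z_1+\frac{z_2}\alpha,\qquad h(z)\geq1-z_1+\frac{\delta-z_2}\alpha,
\]
so $F(w,z)\geq1+\delta/\alpha$. The feasible pair $u=(1-\delta,\delta/\eta)$, $v=f$ attains this value and is thus a solution. Since $\alpha\leq1$, we have $\fid^*(\alpha q\mid f)=\ip{\alpha q,f}=\ip{\alpha q,\bar f}$. Also $\eta\norm q\norm u=\delta$. Therefore
\[
\Done(u,\ud)=\frac\delta\alpha+\delta=R .
\]
As $\Done\leq\Dsymm$, equality holds in both theorems. Now let $\eta_n\to0$ and $\delta_n=\sqrt{\eta_n}$. Then $\delta_n,\alpha_n\to0$ and $\delta_n/\alpha_n\to\infty$. Both distances exceed the first two terms of~\eqref{eq:seq} by $\sqrt{\eta_n}$, which is not $O(\eta_n)$.
\end{example}

\section{Discrepancy Principle}\label{sec:disc}

The a-posteriori rule of~\cite[Sec.~4]{BBKS} selects $\alpha$ and a solution $(u,v)$ with $\fid(v\mid f)=\tau\delta$ for some $\tau>1$. The error estimate for such a choice~\cite[Thm.~4.10]{BBKS} is already contained in the lines above.

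\begin{corollary}
Let Assumption~\ref{ass:sc} hold and let $(u,v)$ be a solution of~\eqref{eq:primal} with $\fid(v\mid f)\geq\delta$. Then $\reg(u)\leq\reg(\ud)$ and
\[
\Done(u,\ud)\leq\ip{q,v-\bar f}+\eta\norm q\norm u .
\]
Under Assumption~\ref{ass:slater} the same bound holds for $\Dsymm(u,\ud)$, with $p$ as in Theorem~\ref{thm:symm}. If $\reg$ has bounded sublevel sets, the last term is at most $C\eta$, where $C$ depends only on $\reg$, $\ud$ and $q$.
\end{corollary}

\begin{proof}
Here $h(\bar f)-h(v)\leq0$. So~\eqref{eq:min} gives $\reg(u)-\reg(\ud)\leq0$ and, under Assumption~\ref{ass:slater}, \eqref{eq:mixed} gives $\ip{p,u-\ud}\leq0$. Add~\eqref{eq:source} to each. The last claim holds because $u$ lies in $\{\reg\leq\reg(\ud)\}$.
\end{proof}

\section{Conclusions}

Under a source condition, the one-sided error estimates for~\eqref{eq:primal} follow from minimality and the single inequality~\eqref{eq:source}. Under strict feasibility, the symmetric estimates require in addition one separating hyperplane and two evaluations of the Lagrangian. Compactness serves only to bound $\norm u$, and bounded sublevel sets are enough for that.

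\appendix
\section{Banach lattices}

Everything we use is immediate from the definitions~\cite{MN}. In a Banach lattice $|x|=x\vee(-x)$, so $x\leq|x|$, and $\pm x\leq y$ is equivalent to $|x|\leq y$. The norm satisfies $\norm{\,|x|\,}=\norm x$, and $|x|\leq y$ implies $\norm x\leq\norm y$. An operator or functional is positive if it maps positive elements to positive elements. Thus $0\leq T\leq T'$ implies $Tx\leq T|x|\leq T'|x|$.

Of an AM-space with unit we need only that $\norm y\leq\eps$ implies $y\geq-\eps\one$. The product $\Y^2=\Y\times\Y$ carries the componentwise order and the maximum of the two norms.

\end{document}
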